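# Limits of Batch Resampling for Black-Box Estimation of Information from Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of conditional mutual information are designed for independent samples. They are applied to time series by drawing batches from one trajectory and repeating the training over several trials. We determine how long the trajectory must be when the estimator is a black box, known only to be accurate on $m$ independent samples. Let $T$ be the number of trials and $R=m/\log(2T)$. For stationary sources with $\phi$-mixing coefficients at most $e^{-t/\tau}$, where $\tau\ge1$, the required length is $(1+o(1))\tau m\log R$ as $R\to\infty$. The lower bound holds for first-order Markov sources with bounded marginal densities, and for batches built adaptively in any manner. Thus polynomially many trials are asymptotically no better than thinning, and batches of linear size need exponentially many trials. The matching construction combines the trials with weights of both signs and needs no Markov assumption. For sources with $\beta$-mixing coefficients at most $t^{-\gamma}$ and a bounded sum of maximal correlations, the required length has order $mR^{1/\gamma}$ for large $R$. Without the correlation condition, a geometric $\beta$-mixing bound forces order $\tau m\log m$ for any number of trials.

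**Keywords:** conditional mutual information; resampling; Markov source; mixing; lower bound

## 1. Introduction

Neural networks have become a common tool for estimating mutual information and conditional mutual information (CMI) [2–4]. A typical CMI estimator collects the samples into batches, trains a classifier, and inserts its output into a variational bound. Because the batches are random, this is repeated over $T$ trials and the results are averaged. The analyses in [2–4] assume independent and identically distributed (i.i.d.) data.

Molavipour, Ghourchian, Bassi, and Skoglund [1] carried the method over to one trajectory of a geometrically $\phi$-mixing Markov source. Their batches have size proportional to the trajectory length $n$, and their analysis rests on the convergence of the average of a fixed function over a batch. They also propose the resampling step as a tool in its own right. The strongest result in this direction would say that resampling makes dependence harmless for *every* estimator. Any finite-sample guarantee for i.i.d. data, for any network and training method, would then be inherited by time series. We ask how much data and how many trials this takes.

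Suppose that an estimator needs $m$ independent samples and that the mixing coefficients decay like $e^{-t/\tau}$. We show that the answer is

$$n=(1+o(1))\,\tau m\log\frac{m}{\log(2T)}\qquad\text{as }\frac{m}{\log(2T)}\to\infty .$$

The lower bound allows a batch to contain recombined or synthetic points, and to depend on the data and on all earlier trials. Plain averaging of the trials never improves on $\tau m\log m$. The gain comes from giving some trials negative weight. We also find the order of the required length under polynomial $\beta$-mixing with summable correlations.

The standard general reduction to independent data is thinning, or blocking [5]. It uses one trial and about $\tau m\log m$ samples under geometric mixing, or $m^{1+1/\gamma}$ samples under mixing of order $t^{-\gamma}$. Such losses remain in recent finite-sample results, for example [6]. They have been reduced or avoided for particular statistics, including density estimates [7], entropy rates [8], and least squares [9]. For least squares, Nagaraj et al. [10] show that discarding data is optimal up to logarithmic factors. Closest to our analysis is the variance inequality of Fort et al. [11] for U-statistics of Markov chains. Its constants grow factorially with the order, so it does not reach statistics of order comparable to $n$. We know of no published result that quantifies what additional trials can achieve.

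Several ingredients have earlier sources. Testing a batch with a verifier that knows the distribution is the viewpoint of sample amplification [12]. Hiding conditional dependence behind random signs is standard in lower bounds for independence testing [13]. Extending an exchangeable law to a longer signed one is related to the signed de Finetti theorem [14]. Cancelling errors by signed sampling, at a cost exponential in their number, is familiar from quantum error mitigation [15].

Section 2 defines the model. Section 3 states the lower bounds, describes the signed batches, and combines the two. Section 4 discusses particular sources, and Section 5 lists open questions. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

A *source* is a stationary process $U_t=(X_t,Y_t,Z_t)$, $t\in\mathbb Z$, with values in a Borel subset $\mathcal U$ of a Euclidean space. We observe $U^n=(U_1,\dots,U_n)$. The marginal law $P$ has density $p(x,y,z)$, and $Q$ denotes the law with density $p(x|z)p(y,z)$. The target, assumed finite, is

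$$I(P):=I(X;Y|Z)=D(P\,\|\,Q).$$

A source is *bounded* if $\mathcal U=[0,1]^3$ and both densities take values in $[1/4,9/4]$. These are compactness and density conditions of the kind imposed in [1] (Assumptions 3 and 5).

Logarithms are natural, and $\delta_u$ is the point mass at $u$. The total variation (TV) distance is the largest difference in the probability of an event. For a signed measure $w$ on a finite set, $\|w\|$ is the sum of the absolute values of its masses.

### 2.2. Measures of Dependence

Let $\beta(t)$ be the TV distance between the joint law of $(U_i)_{i\le0}$ and $(U_i)_{i\ge t}$ and the product of their laws. Let $\phi(t)$ be the supremum of $|\mathbb P(E'|E)-\mathbb P(E')|$, where $E$ is determined by $(U_i)_{i\le0}$ and $E'$ by $(U_i)_{i\ge t}$. Let $\rho(t)$ be the maximal correlation between the two single samples $U_0$ and $U_t$, and put

$$\kappa:=1+2\sum_{t\ge1}\rho(t).$$

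For a finite set $A$ of times and a function $\psi$ with mean zero under $P$, expanding the square gives

$$\mathbb E\Big(\frac1{|A|}\sum_{t\in A}\psi(U_t)\Big)^2\le\frac{\kappa}{|A|}\int\psi^2\,dP. \tag{1}$$

The classical inequalities $\beta\le\phi$ and $\rho\le2\sqrt\phi$ (see [16]) imply that, for $B,\tau\ge1$,

$$\phi(t)\le Be^{-t/\tau}\ \text{ for all }t\ge1\quad\Longrightarrow\quad\beta(t)\le Be^{-t/\tau}\ \text{ and }\ \kappa\le9\sqrt B\,\tau. \tag{2}$$

### 2.3. Resampling Schemes

**Definition 1** (Base estimator)**.** *A base estimator is a possibly randomized map $F:\mathcal U^m\to\mathbb R$. It is $\epsilon$-accurate for $P$ if, on $m$ independent samples from $P$, its output is within $\epsilon$ of $I(P)$ with probability at least $0.9$.*

**Definition 2** (Scheme)**.** *A $T$-trial scheme is a randomized procedure that receives $U^n$ and $\epsilon>0$, calls $F$ at most $T$ times, and returns a number. Each call is made on an arbitrary batch of $m$ points of $\mathcal U$, which may depend on the data and on earlier answers. The scheme has no other access to $F$.*

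*The scheme is valid for a class $\mathcal S$ if the following holds for every source in $\mathcal S$, every $\epsilon$, and every $F$ that is $\epsilon$-accurate for the marginal $P$: the output is within $2\epsilon$ of $I(P)$ with probability at least $0.8$. The least $n$ admitting a valid scheme is denoted by $n^*(\mathcal S,m,T)$.*

Algorithm 3 of [1] is the scheme with $m=n$ that passes the whole trajectory to $F$ in every trial and averages the answers. There, $F$ consists of random batch selection, training, and evaluation. Throughout, we write

$$R:=\frac{m}{\log(2T)}.$$

## 3. Main Results

We begin with the limits that apply to all schemes. We then construct a scheme that attains them.

### 3.1. Lower Bounds

**Theorem 1.** *There are an absolute constant $R_0$ and constants $c_\gamma>0$ with the following property. Let $R\ge R_0$, and consider either of these cases:*

*(a) $\tau\ge1$ and $n\le\tau m(\log R-4)$, with first-order Markov sources satisfying $\phi(t)\le e^{-t/\tau}$;*

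*(b) $\gamma>0$ and $n\le c_\gamma mR^{1/\gamma}$, with sources satisfying $\beta(t)\le t^{-\gamma}$ and $\kappa\le2$.*

*For every $T$-trial scheme and every $\epsilon$, there are a bounded source of the stated type and a base estimator $F$ such that:*

- *on independent samples, $F$ returns $I(P)$ exactly with probability at least $0.98$;*
- *the scheme misses $I(P)$ by more than $0.06$ with probability greater than $0.4$.*

**Proof.** Given in Appendix A. □

The same construction limits the two batches used in [1].

**Corollary 1.** *Let $m\ge R_0$, $\tau\ge1$, and $n\le\tau m(\log m-4)$. For every procedure that turns $U^n$ into a batch of $m$ triples, there is a bounded source as in Theorem 1(a) for which the law of the batch is at TV distance at least $0.9$ from both $P^m$ and $Q^m$. Moreover, for these sources, no scheme is valid that chooses its batches without consulting $F$ and returns the mean of the answers, however large $T$ is.*

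**Proof.** Given in Appendix A. □

**Remark 1.** *These statements concern guarantees that rest only on accuracy for independent data. They do not say that a particular neural estimator is inconsistent. They say that a better guarantee must use the internal structure of the estimator.*

### 3.2. Batch Construction

A batch that fills much of the trajectory must contain samples that are close in time. We therefore use a signed distribution of batches, under which small *subsets* of a batch are widely separated.

Fix $\eta\in(0,1]$ and a power of two $a=2^{J-1}\le\eta m/6$, where $J\ge1$. The scheme will tolerate order $a$ dependent samples. Let $\kappa_0\ge\kappa$ be a known bound, and set

$$d=\Big\lceil\frac{\eta m}{2a}\Big\rceil,\qquad q=\Big\lceil\frac{m/a+d}{2}\Big\rceil,\qquad M=2aq,$$

$$K=\frac{1024e}{\eta},\qquad\varrho=(100eK)^{-2},\qquad k=\Big\lceil\frac{2\kappa_0}{\varrho^2}\Big\rceil,\qquad\theta=\frac{a}{225m}.$$

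Since $\eta m/a\ge6$, we have

$$d\le q,\qquad m+ad\le M\le(1+\eta)m. \tag{3}$$

**Definition 3** (Slots)**.** *A slot is a run of $k$ consecutive times. Arrange $M$ ordered slots in a binary tree: the root contains all slots, and each node with at least two slots splits into a left and a right part whose sizes differ by at most one. Put $H=\lceil\log_2M\rceil$. At a splitting node of depth $H-h$, the right part starts $\Delta_h$ time steps after the left part ends, where*

$$\beta(\Delta_h)\le\theta h^{-4}\qquad(h\ge1). \tag{4}$$

For $j\le J$, the $2^j$ nodes of depth $j$ all have the same size.

If $w$ is a signed measure on sets of size $m$, its *$r$-marginal* is

$$w_r(A)=\binom mr^{-1}\sum_{S\supseteq A}w(S),\qquad |A|=r.$$

This corresponds to keeping $r$ elements at random. We use the same notation for sets of other sizes.

**Proposition 1.** *There is a signed measure $w$ on sets of $m$ slots, with total mass one and $\|w\|\le K^a$, that has the following property. For each $1\le j\le J$ there is a signed measure $\omega^{(j)}$ on sets of $2^{j-1}$ nodes of depth $j$, with $\|\omega^{(j)}\|\le4^{2^j}$, such that for every $r\le2^{j-1}$ the marginal $w_r$ is obtained from $\omega^{(j)}_r$ by replacing each node with a uniformly chosen slot inside it.*

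**Proof.** Given in Appendix B. □

In particular, for $r\le 2^{j-1}$, the marginal $w_r$ vanishes on every set with two slots in one node of depth $j$.

### 3.3. Combining the Trials

The trials are combined by a signed vote.

**Algorithm 1: Signed resampling**

1. Give each interval $[2i\epsilon,2(i+1)\epsilon)$, $i\in\mathbb Z$, the score zero.
2. Repeat the following independently $T$ times:
   - Draw a set $S$ of slots from $|w|/\|w\|$.
   - Pick one sample uniformly from each slot of $S$, shuffle the batch, and call $F$.
   - Add $\operatorname{sign}(w(S))\,\|w\|/T$ to the score of the interval containing the answer.
3. Return the midpoint of an interval with the highest score.

Let $\hat P_v$ be the empirical distribution of the samples in a slot or node $v$. Evaluating a function at distributions means integrating it against their product. For symmetric $f:\mathcal U^m\to[-1,1]$, define

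$$\Phi(f):=\sum_Sw(S)\,f(\hat P_v:v\in S).$$

**Proposition 2.** *On an extension of the probability space there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge0.96$ such that, for every symmetric measurable $f:\mathcal U^m\to[-1,1]$,*

$$\mathbb E\Big[\Big(\Phi(f)-\int f\,dP^m\Big)^2\mathbf 1_{\mathcal G}\Big]\le\frac1{625}.$$

**Proof.** Given in Appendix C. □

No continuity is required of $f$, and the source need not be Markov. Choosing $a$ of order $\log T$ gives the next result.

**Theorem 2.** *Let $R,B,\kappa_0\ge1$.*

*(a) For the class $\mathcal S$ of sources with $\beta(t)\le Be^{-t/\tau}$ and $\kappa\le\kappa_0$, where $\tau\ge1$, and for every $\eta\in(0,1]$,*

$$n^*(\mathcal S,m,T)\le(1+\eta)\tau m\log R+C_{\eta,B}(\tau+\kappa_0)m.$$

*(b) For the class $\mathcal S$ of sources with $\beta(t)\le Bt^{-\gamma}$ and $\kappa\le\kappa_0$, where $\gamma>0$,*

$$n^*(\mathcal S,m,T)\le C_{\gamma,B}\,m\,(R^{1/\gamma}+\kappa_0).$$

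*Both bounds remain true when $I(P)$ is replaced by any real parameter of $P$.*

**Proof.** Given in Appendix D. □

### 3.4. The Required Length

**Theorem 3.** *(a) Fix $B\ge1$. Let $\mathcal S$ be the class of sources with $\phi(t)\le Be^{-t/\tau}$, or its subclass of bounded first-order Markov sources. Then, uniformly in $\tau\ge1$,*

$$n^*(\mathcal S,m,T)=(1+o(1))\,\tau m\log R\qquad(R\to\infty).$$

*(b) Fix $\gamma>0$, $B\ge1$, and $\kappa_0\ge2$. For the class $\mathcal S$ of sources with $\beta(t)\le Bt^{-\gamma}$ and $\kappa\le\kappa_0$,*

$$n^*(\mathcal S,m,T)=\Theta\big(mR^{1/\gamma}\big)\qquad(R\ge R_0).$$

**Proof.** Theorem 1 with $\epsilon=0.03$ gives the lower bounds, and Theorem 2 gives the upper bounds. In (a), use (2) and let $\eta$ tend to zero after $R\to\infty$. □

**Table 1.** Required length as $m\to\infty$ in the two settings of Theorem 3.

| Number of trials | Geometric mixing | Polynomial mixing |
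|---|---|---|
| $1$ | $\sim\tau m\log m$ | $\Theta(m^{1+1/\gamma})$ |
| $m^c$, fixed $c>0$ | $\sim\tau m\log m$ | $\Theta(m(m/\log m)^{1/\gamma})$ |
| $\exp(m^c)$, fixed $0<c<1$ | $\sim(1-c)\tau m\log m$ | $\Theta(m^{1+(1-c)/\gamma})$ |
| $\exp(cm)$, small fixed $c>0$ | $\Theta(\tau m)$ | $\Theta(m)$ |

## 4. Examples

### 4.1. Autoregressive Sources and Directed Information

The experiments in [1] use stable Gaussian autoregressions, which are geometrically $\beta$-mixing [17]. For Gaussian vectors, maximal correlation equals the largest canonical correlation [18], so $\rho(t)$ also decays geometrically. Theorem 2(a) therefore applies.

When the maximum Markov order is $l$, the directed information rate is a CMI of the window $(U_t,\dots,U_{t+l})$; see [1] (Equation (7)). At lag $t>l$, the $\phi$-mixing coefficient of the window process is at most $\phi(t-l)$. Theorem 2(a) thus also covers estimators of directed information for geometrically $\phi$-mixing sources of known maximum Markov order.

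### 4.2. Geometrically Ergodic Sources

In [1], geometric $\phi$-mixing and geometric ergodicity are discussed together. The latter corresponds to geometric decay of $\beta(t)$. As quantitative assumptions they behave differently: under a bound on $\beta(t)$ alone, additional trials save at most a constant factor.

**Proposition 3.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $\tau\ge1$. There is a family of bounded first-order Markov sources with $\beta(t)\le e^{-t/\tau}$ for which:*

- *one explicit estimator recovers $I(P)$ from $m$ independent samples with probability at least $0.9$, for every member;*
- *if $n\le c\tau m\log m$, every estimator based on $U^n$ misses $I(P)$ by more than $0.06$ with probability greater than $0.4$, for some member.*

**Proof.** Given in Appendix E. □

This bound has no black-box restriction. It shows that the condition on $\kappa$ cannot be dropped from Theorem 2(a).

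## 5. Conclusions and Future Directions

We determined the data cost of passing an arbitrary i.i.d. guarantee to a time series by resampling. Under the mixing assumption of [1], the cost is asymptotically $\tau m\log(m/\log(2T))$, whether or not the source is Markov. Batches of linear size can support such a guarantee only with exponentially many trials, and not by averaging them.

The constants in our construction are large, and its purpose is to show that the lower bound is sharp. The second-order term in Theorem 3(a) remains open. So does the corresponding trade-off under polynomial $\phi$-mixing, since the sources in Theorem 1(b) are only shown to satisfy the $\beta$-mixing bound.

## Appendix A. Proof of Theorem 1 and Corollary 1

Put $\zeta=23/\sqrt R$, so that $\zeta^2m=529\log(2T)$. Choose $R_0$ so that $R\ge R_0$ implies $\zeta\le1/4$, $2\zeta\log R\le1$, $\log R\ge5$, and $m\ge8$.

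The following lemma converts a process with many hidden relations into a hard instance.

**Lemma A1.** *Let $(S_t)$ be stationary with uniform marginal on a finite set $\Sigma$, where $|\Sigma|\ge5n$. Suppose that $\Sigma$ carries a reflexive and symmetric relation such that:*

*(i) $m$ independent uniform elements contain a related pair with probability at most $0.01$;*

*(ii) $S_1,\dots,S_n$ are distinct with probability at least $0.99$;*

*(iii) for each $A\subseteq\{1,\dots,n\}$ with $|A|\ge(1-\zeta)m$, the elements $(S_t)_{t\in A}$ are pairwise unrelated with probability at most $(2T)^{-4}$.*

*Then the two conclusions of Theorem 1 hold for a bounded source in which $U_t$ is obtained from $S_t$ through a memoryless channel and $S_t$ is a function of $U_t$.*

**Proof.** *The source.* Divide $[0,1]$ into $2|\Sigma|$ equal cells. Choose, independently and uniformly, a bijection $\sigma$ from $\Sigma\times\{0,1\}$ to the cells, a sign $\xi$ for each cell, and a bit $b$. Let $\chi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1]$.

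Let $G_t$ be i.i.d. Bernoulli$(3/4)$ bits, independent of $(S_t)$. Draw $Z_t$ uniformly from the cell $\sigma(S_t,G_t)$. Then draw $(X_t,Y_t)$ from

$$p(x,y|z)=1+\tfrac b2\,\xi(z)\chi(x)\chi(y). \tag{A1}$$

For fixed $(\sigma,\xi,b)$ we have $p(z)\in\{1/2,3/2\}$ and $p(x|z)=p(y|z)=1$. The source is therefore bounded, and

$$I(P)=bI_1,\qquad I_1=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0.13.$$

*The base estimator.* It depends on $(\sigma,\xi)$ but not on $b$. It applies $\sigma^{-1}$ to the cell of each $z_i$, obtaining a label and a bit. It *accepts* the batch if the labels are pairwise unrelated and at least $(3/4-\zeta/8)m$ of the bits equal one. It returns $I_1$ if it accepts and $\sum_i\xi(z_i)\chi(x_i)\chi(y_i)>m/4$. Otherwise it returns $0$.

By (i) and Hoeffding's inequality, an independent sample is rejected with probability at most $0.01+e^{-\zeta^2m/32}\le0.01+2^{-16}$. The sum has mean $bm/2$, so it falls on the wrong side of $m/4$ with probability at most $e^{-m/32}\le2^{-16}$. Thus $F$ is exact with probability at least $0.98$.

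*The scheme.* Run the scheme with every answer replaced by $0$, and call this the dummy run. It agrees with the true run unless one of its batches would be accepted. All probabilities below are averaged over $(\sigma,\xi)$.

Let $E$ be the event in (ii). On $E$, given $(S^n,G^n,b)$, the visited cells form a uniformly random sequence of distinct cells. Their signs are independent, so the pairs $(X_t,Y_t)$ are independent and uniform. Hence, conditionally on $E$, the data and the entire dummy run are independent of $(S^n,G^n,b)$.

Condition on $E$, the data, and the dummy run, and consider one batch. If two of its points share a cell, it is rejected. Otherwise, let $A$ be the set of times whose cells occur in the batch.

If $|A|\ge(1-\zeta)m$, then (iii) bounds the acceptance probability by $(2T)^{-4}/\mathbb P(E)$.

If $|A|<(1-\zeta)m$, more than $\zeta m$ points lie in unvisited cells. The bits of the visited cells are independent Bernoulli$(3/4)$. Given $(S^n,G^n)$, the bits of the other cells are sampled without replacement from a population whose fraction of ones is at most $|\Sigma|/(2|\Sigma|-n)\le9/16$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [19] (Theorem 4). We may therefore apply Hoeffding's bound for $m$ independent bits with total mean at most $(3/4-3\zeta/16)m$. Acceptance requires an excess of $\zeta m/16$, which has probability at most $e^{-\zeta^2m/128}\le(2T)^{-4}$.

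For either value of $b$, a union bound gives

$$\mathbb P(E^c\text{ occurs, or some batch is accepted})\le0.01+T(2T)^{-4}<0.08. \tag{A2}$$

On $E$, the dummy output is independent of $b$, and it cannot be within $0.06$ of both $0$ and $I_1$. The average success probability of the true run is thus less than $0.58$. Some fixed $(\sigma,\xi,b)$ does no better. □

A memoryless channel does not increase $\phi$, $\beta$, or $\rho$. If $(S_t)$ is first-order Markov, then so is $(U_t)$, because $U_t$ determines $S_t$. It remains to construct $(S_t)$.

**Case (a).** Let $\Sigma=\mathbb Z/N\mathbb Z$. With probability $e^{-1/\tau}$, set $S_{t+1}=S_t+1$. Otherwise, refresh the state uniformly. After a refresh the chain is stationary and independent of its past, so $\phi(t)\le e^{-t/\tau}$. Call two labels related if their cyclic distance is at most $n$. Conditions (i) and (ii) hold for large $N$.

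For (iii), let $g_1,\dots,g_L$ be the gaps between successive elements of $A$. Their sum is at most $n$, and $L\ge(1-2\zeta)m\ge m/2$. The labels can be pairwise unrelated only if every gap contains a refresh. By independence and convexity, this has probability

$$\prod_{i=1}^L\big(1-e^{-g_i/\tau}\big)\le\exp\big(-Le^{-n/(\tau L)}\big).$$

Since $2\zeta\log R\le1$,

$$\frac n{\tau L}\le\frac{\log R-4}{1-2\zeta}\le\log R-3.$$

Therefore $Le^{-n/(\tau L)}\ge e^3m/(2R)\ge4\log(2T)$, which proves (iii).

**Case (b).** Put $c=\gamma/(2\gamma+2)$. Declare each integer interval $[s,s+l]$, $l\ge1$, *active* independently with probability $cl^{-\gamma-2}$. Let $V_t$ be independent uniform strings of $D=4n^2$ symbols from an alphabet of size $N$, and define

$$S_t=(V_t,W_{t,1},\dots,W_{t,n}).$$

If an active interval contains both $t-i$ and $t$, then $W_{t,i}$ is a uniformly chosen coordinate of $V_{t-i}$. Otherwise it is a fresh uniform symbol. All these choices are independent. Given the active intervals, $S_t$ is uniform on strings of length $D+n$. Call two labels related if they have a symbol in common. Again, (i) and (ii) hold for large $N$.

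To bound $\beta(t)$, rebuild $(S_i)_{i\ge t}$ using only the active intervals that start after time $0$. The rebuilt sequence is independent of $(S_i)_{i\le0}$. It agrees with the original unless an active interval contains both $0$ and $t$. Hence

$$\beta(t)\le2\sum_{l\ge t}(l-t+1)\,cl^{-\gamma-2}\le2c(1+1/\gamma)t^{-\gamma}=t^{-\gamma}.$$

To bound $\kappa$, condition on the active intervals. Group the entries of $S_0$ and $S_t$ by the time to which they refer, where $V_s$ refers to $s$ and $W_{s,i}$ refers to $s-i$. Different groups are independent.

If $W$ is a random coordinate of a uniform string $V$, then $\operatorname{Var}\mathbb E[\psi(W)|V]=\operatorname{Var}\psi(W)/D$. So within each group, the maximal correlation between the part in $S_0$ and the part in $S_t$ is at most $D^{-1/2}$. For independent pairs, the maximal correlation of the two vectors is the largest of the individual maximal correlations [20]. The conditional marginals do not depend on the active intervals, so $\rho(t)\le D^{-1/2}$ holds unconditionally. For $t>n$ no group is shared, and $\rho(t)=0$. Thus $\kappa\le1+2nD^{-1/2}=2$.

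For (iii), list $A$ as $t_1<\dots<t_{|A|}$ and put $g_i=t_{i+1}-t_{i-1}$ for $1<i<|A|$. An interval of length $l\ge g_i$ contains two times of $A$ if it starts in $(t_{i-1},t_i]$, and also if it ends in $[t_i,t_{i+1})$. As $i$ varies, each of these two rules counts any interval at most once. The expected number $\Lambda$ of active intervals containing two times of $A$ therefore satisfies

$$\Lambda\ge\frac12\sum_ig_i\sum_{l\ge g_i}cl^{-\gamma-2}\ge\frac{c}{2(\gamma+1)}\sum_ig_i^{-\gamma}\ge\frac{cm}{4(\gamma+1)}\Big(\frac{4n}m\Big)^{-\gamma}.$$

The last step uses convexity, $\sum_ig_i\le2n$, and $|A|-2\ge m/2$. Each such active interval creates a related pair, so the probability in (iii) is at most $e^{-\Lambda}$. For a small enough $c_\gamma$, we have $\Lambda\ge4m/R=4\log(2T)$. This completes the proof of Theorem 1. □

**Proof of Corollary 1.** Use the instance of case (a) with $T=1$ and $b=1$. Acceptance depends only on the $z$-coordinates, which have the same law under $P^m$ and $Q^m$. It has probability at least $0.98$ under both laws. By (A2), a constructed batch is accepted with probability less than $0.08$ for some $(\sigma,\xi)$. This proves the first claim.

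For the second, apply (A2) to each batch separately. On average over $(\sigma,\xi)$, the mean of the answers has expectation less than $0.08I_1$. By Markov's inequality, it reaches $I_1-0.06>I_1/2$ with probability less than $0.16$. The scheme is therefore not valid for $\epsilon=0.03$. □

## Appendix B. Proof of Proposition 1

**Lemma A2.** *Let a set of $M'$ elements be partitioned into groups of size $q'$. Let $\omega$ be a signed measure on sets of $a'$ groups, and let $\bar\omega$ be obtained by replacing each group with a uniformly chosen element of it. If $1\le d'\le q'$ and $a'\le m'\le M'-a'd'$, there is a signed measure $w'$ on sets of $m'$ elements with*

$$w'_{a'}=\bar\omega,\qquad\|w'\|\le\Big(\frac2{d'}\Big)^{a'}\binom{M'}{a'}\|\omega\|.$$

**Proof.** By linearity, assume that $\omega$ is the point mass at a set $A$ of groups. In each group $v\in A$, choose independently a uniform subset $L_v$ of size $d'$. For $D\subseteq A$, let $\Omega_D$ be the ground set with $\bigcup_{v\in D}L_v$ removed. Let $\mu_D$ be the uniform distribution on the $m'$-subsets of $\Omega_D$. Define

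$$w'=(d')^{-a'}\,\mathbb E\sum_{D\subseteq A}(-1)^{|D|}\binom{|\Omega_D|}{a'}\mu_D.$$

The norm bound is immediate. The $a'$-marginal of $\mu_D$ is uniform on the $a'$-subsets of $\Omega_D$. By inclusion–exclusion,

$$w'_{a'}(A')=(d')^{-a'}\,\mathbb E\sum_{D\subseteq A}(-1)^{|D|}\mathbf 1\{A'\subseteq\Omega_D\}=(d')^{-a'}\,\mathbb P(A'\text{ meets every }L_v).$$

Since $|A'|=a'$, this equals $(q')^{-a'}$ when $A'$ has exactly one element in each group of $A$, and zero otherwise. □

Let $\omega^{(1)}$ be uniform on the two nodes of depth one. For $2\le j\le J$, apply Lemma A2 to $\omega^{(j-1)}$, with the nodes of depth $j$ as elements and

$$M'=2^j,\qquad q'=d'=2,\qquad a'=2^{j-2},\qquad m'=2^{j-1}.$$

Call the result $\omega^{(j)}$. The norm grows by a factor of at most $2^{2^j}$, so $\|\omega^{(j)}\|\le4^{2^j}$.

Finally, apply the lemma to $\omega^{(J)}$, with the slots as elements and $(M',q',d',a',m')=(M,q,d,a,m)$. This is allowed by (3), and the result $w$ satisfies

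$$\|w\|\le16^a\Big(\frac{2eM}{ad}\Big)^a\le\Big(\frac{128e}{\eta}\Big)^a\le K^a.$$

Taking a marginal preserves total mass, and a marginal of a marginal is again a marginal. Taking a marginal also commutes with replacing each node by a uniformly chosen descendant. The stated form of $w_r$ follows by downward induction on $j$. □

## Appendix C. Proof of Proposition 2

**Step 1: Decomposition.** We use the Hoeffding decomposition [21]. Define

$$f_r(u_1,\dots,u_r)=\int f\;d(\delta_{u_1}-P)\cdots d(\delta_{u_r}-P)\,dP^{m-r}.$$

Integrating any one argument of $f_r$ against $P$ gives zero. Expanding $\delta_u=P+(\delta_u-P)$ shows that, at every point, $f(u_1,\dots,u_m)=\sum_{A\subseteq\{1,\dots,m\}}f_{|A|}(u_A)$. Therefore

$$\Phi(f)-\int f\,dP^m=\sum_{r=1}^m\Phi_r,\qquad\Phi_r=\binom mr\sum_{|A|=r}w_r(A)f_r(\hat P_v:v\in A).$$

For each $r$ we define a family of *atoms*. If $r\le a$, let $j$ be the least index with $r\le2^{j-1}$, so that $2^j<4r$. The atoms are then the nodes of depth $j$. If $r>a$, the atoms are the slots. In both cases, let $N$ be the number of atoms and $s=M/N$ the number of slots in each. We claim that

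$$\Phi_r=\sum_AW(A)f_r(\hat P_v:v\in A),\qquad|W(A)|\le(Ks)^r, \tag{A3}$$

where $A$ ranges over sets of $r$ distinct atoms.

For $r>a$, we have $|W(A)|=|\sum_{S\supseteq A}w(S)|\le K^a\le K^r$. For $r\le a$, Proposition 1 and multilinearity give $W=\binom mr\omega^{(j)}_r$. Hence $|W(A)|\le(eM/r)^r256^r\le(1024es)^r$.

**Step 2: Locating the dependence.** Let $P_v$ be the joint law of the samples in node $v$. If $v$ splits into $v'$ and $v''$, let $\nu_v$ be the positive part of $P_v-P_{v'}\otimes P_{v''}$. By (4), its mass $\epsilon_v$ is at most $\theta h^{-4}$ when $v$ has depth $H-h$. Fix a version $\psi_v\in[0,1]$ of $d\nu_v/dP_v$. Then

$$\psi_vP_v=\nu_v,\qquad(1-\psi_v)P_v\le P_{v'}\otimes P_{v''}. \tag{A4}$$

Given the data, let each splitting node $v$ *fail* independently with probability $\psi_v$, evaluated at its samples. Its unconditional failure probability is $\epsilon_v$. Call a node or slot *damaged* if one of its strict ancestors fails.

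Put $h_j=H-j+1$. Let $\mathcal G$ be the event that at most $a/2$ slots are damaged and that, for each $1\le j\le J$, at most $2^j/(8h_j)$ nodes of depth $j$ are damaged.

A node of depth $j$ is damaged with probability at most $\theta\sum_{h\ge h_j}h^{-4}\le\frac43\theta h_j^{-3}$. A slot is damaged with probability at most $\frac43\theta$. By Markov's inequality, $M\le2m$, and $m/a\ge6$,

$$\mathbb P(\mathcal G^c)\le\frac{8\theta M}{3a}+\frac{32\theta}3\sum_{h\ge1}h^{-2}\le\frac{9\theta m}a=0.04.$$

Fix $r$, and let $\mathcal D$ be the set of damaged atoms. On $\mathcal G$,

$$|\mathcal D|\le r/2,\qquad(4s)^{|\mathcal D|}\le2^r. \tag{A5}$$

For $r>a$, this follows from $s=1$ and $|\mathcal D|\le a/2$. For $r\le a$, it follows from $|\mathcal D|\le r/(2h_j)$ and $4s\le2^{h_j+1}\le4^{h_j}$.

Among the nodes strictly above the atoms, let $\mathcal B$ be the set of those that fail and have no failed ancestor. It determines $\mathcal D$. Applying (A4) from the root downward shows that the law of the samples, restricted to the event $\{\mathcal B=\mathcal B_0\}$, is dominated by

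$$\bigotimes_{v\in\mathcal B_0}\nu_v\ \otimes\bigotimes_{v\text{ an undamaged atom}}P_v. \tag{A6}$$

There are $N-1$ nodes above the atoms, so the masses of the measures (A6) sum to at most

$$\sum_{\mathcal B_0}\prod_{v\in\mathcal B_0}\epsilon_v\le(1+\theta)^N\le e^r. \tag{A7}$$

Here we used $N<4r$ when $r\le a$, and $\theta M\le a<r$ otherwise.

**Step 3: Freezing the damaged atoms.** Fix $\mathcal D$ satisfying (A5). Give the samples in these atoms arbitrary fixed values, and let the other atoms be independent with laws $P_v$. We bound the $L^2$ norm of $\Phi_r$ in this situation.

Fix $A_0\subseteq\mathcal D$, and write $\ell=|A_0|$ and $g=r-\ell$. Let $G$ be the function of $g$ variables obtained by inserting $(\hat P_v:v\in A_0)$ into $f_r$. It is the Hoeffding component of order $g$ of a symmetric function of $m-\ell$ variables that is bounded by $2^\ell$. Orthogonality of the components under $P^{m-\ell}$ gives

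$$\int G^2\,dP^g\le4^\ell\binom{m-\ell}g^{-1}.$$

For distinct sets $A_1$ of $g$ undamaged atoms, the variables $G(\hat P_v:v\in A_1)$ are orthogonal. Indeed, some atom occurs in only one of the two sets, and integrating over it gives zero. Applying (1) to one argument at a time gives

$$\mathbb E\,G(\hat P_v:v\in A_1)^2\le\Big(\frac{\kappa_0}{sk}\Big)^g\int G^2\,dP^g.$$

Since $m!/(m-r)!\ge(m/e)^r$, we have $g!\binom{m-\ell}g\ge m^ge^{-r}$. Together with $N\le2m/s$, this yields

$$\binom Ng\binom{m-\ell}g^{-1}\le e^r(2/s)^g.$$

Hence the part of (A3) with $A\cap\mathcal D=A_0$ has second moment at most

$$(Ks)^{2r}\,e^r\Big(\frac2s\Big)^g\Big(\frac{\kappa_0}{sk}\Big)^g4^\ell\le(eK^2\varrho^2)^r\Big(\frac{2s}\varrho\Big)^{2\ell}.$$

Take square roots and sum over $A_0$. By (A5), $(1+2s/\varrho)^{|\mathcal D|}\le(4s/\varrho)^{|\mathcal D|}\le2^r\varrho^{-r/2}$, so

$$\|\Phi_r\|_2\le(\sqrt e\,K\varrho)^r(1+2s/\varrho)^{|\mathcal D|}\le(2K\sqrt{e\varrho})^r. \tag{A8}$$

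**Step 4: Summation.** The bound (A8) is uniform in the frozen values. Integrate its square against (A6), and sum over those $\mathcal B_0$ that satisfy (A5). By (A7), under the true law,

$$\mathbb E[\Phi_r^2\mathbf 1_{\mathcal G}]\le(2eK\sqrt\varrho)^{2r}=50^{-2r}.$$

The triangle inequality now gives $\big\|\mathbf 1_{\mathcal G}\sum_r\Phi_r\big\|_2\le\sum_{r\ge1}50^{-r}<1/25$. □

## Appendix D. Proof of Theorem 2

In case (b), take $\eta=1$. Let $a$ be the largest number among $1,2,4,\dots$ such that $a\le\eta m/6$ and $625K^{2a}\le T$.

**Few trials or small batches.** If no such $a$ exists, then $m$ or $T$ is bounded in terms of $\eta$, and so $m\le C_\eta R$. Call $F$ once, on $m$ samples with a spacing $\Delta$ satisfying $\beta(\Delta)\le0.1/m$. By the definition of $\beta$ and the triangle inequality, this batch is within TV distance $0.1$ of $P^m$. The scheme is therefore valid. The choices $\Delta=\lceil\tau\log(10Bm)\rceil$ and $\Delta=\lceil(10Bm)^{1/\gamma}\rceil$ give the claimed lengths.

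From now on, assume that $a$ exists. Its maximality and $R\ge1$ imply $m/a\le C_\eta R$. We use Algorithm 1.

**Validity.** Let $\pi_i$ be the probability that $F$, on independent samples, falls in the $i$-th interval. Let $\hat\pi_i$ be the final score of that interval. Fix signs $\sigma_i\in\{-1,1\}$. Let $f(u_1,\dots,u_m)$ be the expected sign of the interval containing the answer of $F$ on a random ordering of $u_1,\dots,u_m$. Then $f$ is symmetric, $|f|\le1$, and $\int f\,dP^m=\sum_i\sigma_i\pi_i$.

Given the data and the node failures, $\sum_i\sigma_i\hat\pi_i$ has mean $\Phi(f)$ and variance at most $\|w\|^2/T\le1/625$. By Proposition 2,

$$\mathbb E\Big[\Big(\sum_i\sigma_i(\hat\pi_i-\pi_i)\Big)^2\mathbf 1_{\mathcal G}\Big]\le\frac2{625}.$$

The event $\mathcal G$ does not depend on the signs. Averaging over independent uniform signs gives $\mathbb E[\mathbf 1_{\mathcal G}\sum_i(\hat\pi_i-\pi_i)^2]\le2/625$. Consequently,

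$$\mathbb P\Big(\sup_i|\hat\pi_i-\pi_i|\ge0.17\Big)\le0.04+\frac2{625\cdot0.17^2}<0.2.$$

Two of the intervals meet $[I(P)-\epsilon,I(P)+\epsilon]$. One of these has $\pi_i\ge0.45$, while every interval outside the pair has $\pi_i\le0.1$. If all errors are below $0.17$, the winner belongs to the pair, and its midpoint is within $2\epsilon$ of $I(P)$.

**Length.** The slots occupy $Mk\le C_\eta\kappa_0m$ time steps. There are $M-1$ gaps, and at most $2^{H-h}\le2M2^{-h}$ of them belong to nodes of depth $H-h$.

In case (a), take $\Delta_h=\lceil\tau\log(Bh^4/\theta)\rceil$. The gaps have total length at most

$$M\big(\tau\log(B/\theta)+1\big)+8\tau M\sum_{h\ge1}2^{-h}\log h\le(1+\eta)\tau m\log R+C_{\eta,B}\,\tau m.$$

In case (b), take $\Delta_h=\lceil(Bh^4/\theta)^{1/\gamma}\rceil$. Their total length is at most $2M\sum_{h\ge1}2^{-h}\Delta_h\le C_{\gamma,B}\,mR^{1/\gamma}$. □

## Appendix E. Proof of Proposition 3

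Put $\lambda=160/m$ and $L=\lfloor\frac\tau2\log\frac1{2\lambda}\rfloor$. For large $m$, we have $\lambda\le0.05$ and $L\ge\frac\tau4\log m$. Let $Z$ be uniform on $[0,1]$. Use the conditional density (A1), where $b\in\{0,1\}$ and $\xi$ is any measurable sign function equal to $1$ on $[0,\lambda)$. Then $I(P)=bI_1$.

For $m$ independent samples, the sum $\sum_i\mathbf 1\{Z_i<\lambda\}\chi(X_i)\chi(Y_i)$ has mean $80b$ and variance at most $160$. By Chebyshev's inequality, comparing it with $40$ recovers $b$ with probability at least $0.9$.

Define a chain on $\{0,1,\dots,L\}$ as follows. From $1\le i<L$, it moves to $i+1$. From $0$ or $L$, it moves to $1$ with probability

$$u=\frac{\lambda/L}{1-\lambda+\lambda/L}\le\frac{2\lambda}L,$$

and to $0$ otherwise. Its stationary law gives mass $1-\lambda$ to $0$ and mass $\lambda/L$ to each other state.

In state $0$, draw $Z_t$ uniformly from $[\lambda,1]$. In state $i\ge1$, draw it uniformly from the $i$-th of $L$ equal parts of $[0,\lambda)$. Then draw $(X_t,Y_t)$ from (A1). This gives a bounded first-order Markov source with the required marginal.

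From any state, the chain is at $0$ after $L$ steps with probability at least $1-uL\ge1-2\lambda$. Coupling gives $\beta(t)\le(2\lambda)^{\lfloor t/L\rfloor}$. Also $\beta(t)\le2\lambda$ for all $t\ge1$, because two independent stationary copies both start at $0$ with probability at least $1-2\lambda$. Together these bounds give $\beta(t)\le(2\lambda)^{t/(2L)}\le e^{-t/\tau}$.

If $n\le L/(50\lambda)$, the probability of observing any $Z_t<\lambda$ is at most $\lambda+nu\le0.09$. Choose $b$ uniformly. On $[\lambda,1]$, let $\xi$ take independent uniform signs on cells so small that the probability of visiting any cell twice is at most $0.01$. Outside these two events, whose probabilities do not depend on $b$, the law of the data averaged over $\xi$ does not depend on $b$.

Every estimator is therefore within $0.06$ of $I(P)$ with average probability at most $0.55$. Since $L/(50\lambda)\ge\tau m\log m/32000$, the proposition follows. □
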